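# A SHORT PROOF OF MINIMUM-KL ATTAINMENT THROUGH A NORMALIZED LINEAR READOUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Among next-token distributions that raise a score by a prescribed amount, an exponential tilt is closest to the baseline in KL divergence. Anonymous (2026) determined when a bounded intervention before RMSNorm and a linear readout can produce this tilt, and bounded the excess KL from below when it cannot. We give a shorter proof, covering every readout rank and recovering both the explicit constant and the formula for the minimum intervention norm. One sum of scalar integrals proves that the tilt is optimal and yields the lower bound. One application of Pythagoras' theorem lists every activation that produces the tilt. The proof needs no softmax Hessian, no interpolation between logit vectors, and no minimizer of the constrained KL problem. The same integrals also give a constant that is independent of the readout and the budget.

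## 1 INTRODUCTION

Activation steering adds a vector to a hidden state of a language model in order to shift its predictions (Turner et al., 2023). Suppose the aim is to make a set of tokens more likely. The least disruptive change, measured in KL, multiplies their probabilities by a common factor and renormalizes. For a general token score $f$, baseline $p_0$, and requested gain $\Delta$, the least possible cost is

$$\mathcal I(\Delta)=\min_{p:\ \mathbb E_pf\ge \mathbb E_{p_0}f+\Delta}D_{\mathrm{KL}}(p\|p_0). \tag{1}$$

When can an intervention of bounded norm, applied just before the final RMSNorm (Zhang & Sennrich, 2019), achieve this cost? The main theorem of Anonymous (2026), which we call the source paper, answers with three conditions: one on the range of the readout, one on normalization, and one on the budget. It also bounds the extra cost below by a multiple of the squared logit distance to the optimal distribution.

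**Main result and consequences.** We reprove that theorem (Theorem 1) and the minimum-norm calculation that its statement invokes (Theorem 2). No result of the source paper is assumed. We also show that the constant need not depend on the region occupied by the logits (Proposition 3).

**Comparing the proofs.** The original proof is the only one we know. It is already elementary, and we keep its plan of passing from KL to logits and from logits to activations. The simplification is that two calculations replace its four separate arguments.

| Step | Source paper | This note |
|---|---|---|
| Optimality of the tilt | Projection identity and nonnegativity of KL (A.1) | The integrals in (3) are nonnegative |
| Quadratic lower bound | Softmax Hessian, a variance estimate, convexity of oscillation on a logit segment, and a Bregman remainder (A.2) | Insert a factor $\mu/y\le1$ in the same integrals |
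| Zero excess forces attainment | Existence of a constrained KL minimizer, then an equality case (A.3) | Follows from the lower bound |
| Realizing activations | Inversion of the normalization, and a further scale calculation for noninjective readouts (B.1) | One equation, (13), for every rank |

**Relation to prior work.** Optimality of the tilt and the accompanying Pythagorean identity are classical (Csiszár, 1975); Dymetman (2026) gives a concise recent account. Equation (3) is that identity in integral form. The estimate we draw from it is a case of

$$D_{\mathrm{KL}}(p\|q)\ge\frac12\sum_i\min\{p(i),q(i)\}\log^2\frac{p(i)}{q(i)},$$

which is known in density estimation (Massart, 2007, Chapter 7; see Barron & Sheu, 1991, for related bounds). We prove the case we need and claim no novelty for it. Nielsen et al. (2026) also compare KL with centered-logit distance. When all probabilities are at least $\mu<1/3$, their coefficient is $\mu/(4\log^2\mu)$. The classical estimate gives $\mu/2$, which recovers the source paper's constant.

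The range condition is the softmax bottleneck (Yang et al., 2018). The normalization condition reflects the ellipsoidal constraint on logits used by Carlini et al. (2024) and Finlayson et al. (2025). The scale variable, its relation to the length of the kernel component, and the alignment step in Appendix B.2 come from the source paper. Our change is to start from that relation and solve it for the scale, which also settles solvability and the injective case.

## 2 THE BENCHMARK AS A SUM OF SCALAR INTEGRALS

### 2.1 THE OPTIMAL TILT

Let $p_0$ be a strictly positive distribution on $m\ge2$ tokens, let $f\in\mathbb R^m$ be nonconstant, and put $s_0=\mathbb E_{p_0}f$. Fix an interior gain $0<\Delta<\max_if_i-s_0$. Call a distribution $p$ *feasible* if $\mathbb E_pf\ge s_0+\Delta$. The tilts of the baseline are

$$q_\lambda(i)=p_0(i)e^{\lambda f_i}/Z_\lambda,\qquad Z_\lambda=\mathbb E_{p_0}e^{\lambda f}. \tag{2}$$

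Their mean score equals $s_0$ at $\lambda=0$, has derivative $\operatorname{Var}_{q_\lambda}f>0$, and tends to $\max_if_i$. So exactly one $\lambda>0$ gives mean $s_0+\Delta$. We fix this value and write $q=q_\lambda$.

For every distribution $p$, the fundamental theorem of calculus gives

$$D_{\mathrm{KL}}(p\|p_0)-D_{\mathrm{KL}}(q\|p_0)=\lambda(\mathbb E_pf-\mathbb E_qf)+\sum_i\int_{q(i)}^{p(i)}\log\frac{y}{q(i)}\,dy. \tag{3}$$

If $p$ is feasible, no term on the right is negative. Hence $\mathcal I(\Delta)=D_{\mathrm{KL}}(q\|p_0)$ (Appendix A.1).

### 2.2 THE INTERVENTION MODEL

We keep the source paper's notation, with Euclidean norms throughout. Given a readout $W\in\mathbb R^{m\times d}$, an activation $h_0\in\mathbb R^d$, a constant $\varepsilon>0$, and a budget $r\ge0$, set

$$N_\varepsilon(h)=\frac{h}{\sqrt{\|h\|^2+\varepsilon}},\qquad p_h=\operatorname{softmax}(WN_\varepsilon(h)),\qquad \mathcal D_r=\{h:\|h-h_0\|\le r\}.$$

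The baseline is $p_0=p_{h_0}$. Steering within the budget has cost

$$\mathcal K_r(\Delta)=\inf\{D_{\mathrm{KL}}(p_h\|p_0):h\in\mathcal D_r,\ p_h\text{ feasible}\},$$

where $\inf\emptyset=+\infty$. The *excess KL* is $\mathcal K_r(\Delta)-\mathcal I(\Delta)\ge0$.

## 3 WHEN DOES THE EXCESS KL VANISH?

### 3.1 CENTERED LOGITS AND THE ATTAINMENT CRITERION

Let $P$ be the orthogonal projection of $\mathbb R^m$ onto $\mathbf 1^\perp$, and write

$$A=PW,\qquad b=Pf\ne0,\qquad x(h)=AN_\varepsilon(h),\qquad x_0=x(h_0),\qquad t_\lambda=x_0+\lambda b.$$

Adding a multiple of $\mathbf 1$ to a vector changes neither its softmax nor its image under $P$. Therefore, with logarithms taken coordinatewise,

$$p_h=\operatorname{softmax}(x(h)),\qquad q=\operatorname{softmax}(t_\lambda),\qquad P(\log p_h-\log q)=x(h)-t_\lambda. \tag{4}$$

The reachable logits, their distance from the target, and the minimum intervention norm are

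$$\mathcal X_r=x(\mathcal D_r),\qquad d_\lambda=\operatorname{dist}(t_\lambda,\mathcal X_r),\qquad C_\varepsilon(\lambda)=\inf_{x(h)=t_\lambda}\|h-h_0\|.$$

If $b\in\operatorname{range}(A)$, then $t_\lambda\in\operatorname{range}(A)$. In that case let $a_\lambda=A^\dagger t_\lambda$, the solution of $Aa=t_\lambda$ orthogonal to $\ker A$.

To state the constant, put $H=\|h_0\|$ and $\operatorname{osc}(v)=\max_iv_i-\min_iv_i$. With $W_i$ denoting the rows of $W$, define

$$\rho_r=\frac{H+r}{\sqrt{(H+r)^2+\varepsilon}},\qquad M=\max\Big\{\rho_r\max_{i,j}\|W_i-W_j\|,\ \operatorname{osc}(t_\lambda)\Big\}.$$

**Theorem 1 (Attainment and excess KL; Anonymous, 2026).** *The equality $\mathcal K_r(\Delta)=\mathcal I(\Delta)$ holds exactly when*

$$b\in\operatorname{range}(A),\qquad \|a_\lambda\|<1,\qquad C_\varepsilon(\lambda)\le r. \tag{5}$$

*In every case,*

$$\mathcal K_r(\Delta)-\mathcal I(\Delta)\ge c_\lambda d_\lambda^2,\qquad c_\lambda=\frac{e^{-M}}{2m}. \tag{6}$$

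*If a condition in (5) fails, the excess KL is strictly positive, whether or not the budget allows a feasible distribution.*

This $c_\lambda$ is the constant specified in Appendix A.2 of the source paper. To obtain it, note that all probabilities involved are at least $\mu=e^{-M}/m$. Replacing $dy$ by $\mu\,dy/y$ in (3) can only decrease each integral, and turns it into $\frac\mu2\log^2(p_h(i)/q(i))$. By (4), these terms sum to at least $\frac\mu2d_\lambda^2$. As $\mathcal X_r$ is closed, the excess vanishes exactly when $t_\lambda\in\mathcal X_r$, and the next theorem identifies this with (5). Appendix A gives the details.

### 3.2 ALL REALIZING ACTIVATIONS AND THE NEAREST ONE

**Theorem 2 (Preimage and minimum norm).** *The equation $x(h)=t_\lambda$ is solvable exactly when $b\in\operatorname{range}(A)$ and $\delta:=1-\|a_\lambda\|^2>0$. Its solutions are then*

$$h=n+\sqrt{\frac{\varepsilon+\|n\|^2}{\delta}}\;a_\lambda,\qquad n\in\ker A, \tag{7}$$

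*and one of them attains $C_\varepsilon(\lambda)$. In this solvable case, put $\tau_{\min}=\sqrt{\varepsilon/\delta}$ and $\gamma=\langle a_\lambda,h_0\rangle$, and let $\beta$ be the length of the orthogonal projection of $h_0$ onto $\ker A$.*

*If $\ker A=\{0\}$, then $C_\varepsilon(\lambda)=\|\tau_{\min}a_\lambda-h_0\|$. Otherwise,*

$$C_\varepsilon(\lambda)^2=\min_{\tau\ge\tau_{\min}}F(\tau),\qquad F(\tau)=\tau^2+H^2-\varepsilon-2\gamma\tau-2\beta\sqrt{\delta\tau^2-\varepsilon}. \tag{8}$$

*The function $F$ is strictly convex. Its minimizer is $\max\{\tau_{\min},\gamma\}$ when $\beta=0$. When $\beta>0$, it is the only $\tau>\tau_{\min}$ with $\tau-\gamma=\beta\delta\tau/\sqrt{\delta\tau^2-\varepsilon}$.*

The norm formulas are those of Theorem 2 in the source paper. Formula (7) says that the kernel component of a solution is free and determines the rest. For an injective readout, the only choice is $n=0$. The proof is in Appendix B and does not use Theorem 1.

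## 4 EXTENSIONS AND SCOPE

**Arbitrary sets of logits.** The constant in (6) depends on a bound for all reachable logits. Estimating the integrals in (3) differently removes this dependence. Put

$$q_{\min}=\min_iq(i),\qquad L=\lambda\|b\|>0,\qquad \psi(s)=1-(1+s)e^{-s}.$$

**Proposition 3 (A constant determined by the benchmark).** *Let $\mathcal X\subseteq\mathbf 1^\perp$ be any set containing $x_0$, and let $\ell=\operatorname{dist}(t_\lambda,\mathcal X)$. Every feasible $p\in\operatorname{softmax}(\mathcal X)$ satisfies*

$$D_{\mathrm{KL}}(p\|p_0)-\mathcal I(\Delta)\ \ge\ q_{\min}\psi(\ell)\ \ge\ \frac{q_{\min}\psi(L)}{L^2}\,\ell^2. \tag{9}$$

The last coefficient depends only on $p_0$, $f$, and $\Delta$. It therefore applies unchanged to any budget, intervention subspace, or earlier layer, with $\mathcal X$ taken to be the corresponding reachable set. Appendix C contains the proof. Theorem 1 does not rely on it.

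**Size of the bounds.** The coefficient in (9) need not exceed $c_\lambda$, and both are small when the target has very unlikely tokens. They certify that the excess is positive, but do not show that it is large in a pretrained model.

## 5 CONCLUSION

The attainment theorem follows from two short calculations. Integrating the KL cost one token at a time identifies the optimal distribution and bounds the cost of missing its logits. Solving for the normalization scale in terms of the kernel component lists the activations that reach those logits. Together they give the three conditions, the original constant, and the minimum intervention norm for every readout rank.

## AI USE STATEMENT

This note, including its proofs, was written by Claude, an AI system. The proofs have not been checked in a proof assistant.

## REPRODUCIBILITY STATEMENT

No claim rests on experiments or numerical computation. Appendices A–C contain complete proofs and use none of the cited results.

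## A EXCESS KL, ONE TOKEN AT A TIME

### A.1 THE INTEGRAL IDENTITY

For $c>0$, the function $y\log(y/c)-y$ has derivative $\log(y/c)$ and extends continuously to $y=0$. Since $p$ and $q$ have the same total mass,

$$D_{\mathrm{KL}}(p\|p_0)-D_{\mathrm{KL}}(q\|p_0)=\sum_i\int_{q(i)}^{p(i)}\log\frac{y}{p_0(i)}\,dy.$$

By (2), the integrand is $\log(y/q(i))+\lambda f_i-\log Z_\lambda$. The constant $\log Z_\lambda$ cancels in the sum, which proves (3).

Let $J_i$ be the interval with endpoints $p(i)$ and $q(i)$. Inside $J_i$, the sign of $\log(y/q(i))$ is that of $p(i)-q(i)$. For feasible $p$, identity (3) therefore gives

$$D_{\mathrm{KL}}(p\|p_0)-D_{\mathrm{KL}}(q\|p_0)\ge\sum_i\int_{J_i}\Big|\log\frac{y}{q(i)}\Big|\,dy. \tag{10}$$

The right side is positive unless $p=q$. Thus $q$ is the unique minimizer in (1), and $\mathcal I(\Delta)=D_{\mathrm{KL}}(q\|p_0)$.

### A.2 PROOF OF THEOREM 1

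For $h\in\mathcal D_r$ we have $\|N_\varepsilon(h)\|\le\rho_r$, so $x_i(h)-x_j(h)=(W_i-W_j)N_\varepsilon(h)\le M$. Also $\operatorname{osc}(t_\lambda)\le M$. Because $\operatorname{softmax}(v)_i=1/\sum_je^{v_j-v_i}$, all entries of $p_h$ and $q$ are at least $\mu=e^{-M}/m$.

Suppose $p_h$ is feasible, and apply (10) with $p=p_h$. Since $\mu/y\le1$ on each $J_i$,

$$D_{\mathrm{KL}}(p_h\|p_0)-\mathcal I(\Delta)\ \ge\ \mu\sum_i\int_{J_i}\Big|\log\frac{y}{q(i)}\Big|\frac{dy}{y}\ =\ \frac\mu2\|\log p_h-\log q\|^2\ \ge\ \frac\mu2\|x(h)-t_\lambda\|^2. \tag{11}$$

The last step uses (4) and the fact that $P$ does not increase norms. Taking the infimum over such $h$ proves (6). If there is no such $h$, the left side of (6) is $+\infty$.

By Theorem 2, the first two conditions in (5) say that $t_\lambda$ has a preimage, and the third says that a nearest preimage lies in $\mathcal D_r$. So (5) is equivalent to $t_\lambda\in\mathcal X_r$.

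If $t_\lambda\in\mathcal X_r$, some $h\in\mathcal D_r$ has $p_h=q$, and the excess is zero. If not, then $d_\lambda>0$, because $\mathcal X_r$ is a continuous image of a compact ball. The excess is then positive by (6). □

## B THE TARGET PREIMAGE AND PROOF OF THEOREM 2

### B.1 SOLVING FOR THE SCALE

Both $x(h)$ and $x_0$ belong to $\operatorname{range}(A)$, and $\lambda>0$. Hence $x(h)=t_\lambda$ requires $b\in\operatorname{range}(A)$. Assume this and write $a=a_\lambda$.

With $\tau=\sqrt{\|h\|^2+\varepsilon}$, the equation $x(h)=t_\lambda$ reads $A(h-\tau a)=0$. Its solutions are therefore exactly the vectors

$$h=\tau a+n,\qquad \tau>0,\quad n\in\ker A, \tag{12}$$

for which $\tau^2=\|\tau a+n\|^2+\varepsilon$. Since $a\perp n$, this last requirement is

$$(1-\|a\|^2)\,\tau^2=\varepsilon+\|n\|^2. \tag{13}$$

The right side is positive, so there is no solution when $\|a\|\ge1$. When $\|a\|<1$, each $n\in\ker A$ determines exactly one $\tau>0$. This proves the solvability criterion and (7).

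### B.2 FINDING THE NEAREST SOLUTION

If $\ker A=\{0\}$, then (7) is the single point $\tau_{\min}a$. Otherwise, the scales that occur in (13) are all $\tau\ge\tau_{\min}$. At each such scale, $n$ ranges over the sphere of radius $\sqrt{\delta\tau^2-\varepsilon}$ in $\ker A$, and (12) gives

$$\|h-h_0\|^2=\tau^2-\varepsilon+H^2-2\gamma\tau-2\langle n,h_0\rangle.$$

By Cauchy–Schwarz and its equality case, the maximum of $\langle n,h_0\rangle$ on that sphere is $\beta\sqrt{\delta\tau^2-\varepsilon}$. The least squared distance at scale $\tau$ is thus $F(\tau)$, and it is attained.

The function $F$ is continuous on $[\tau_{\min},\infty)$. In the interior,

$$\tfrac12F'(\tau)=\tau-\gamma-\frac{\beta\delta}{\sqrt{\delta-\varepsilon/\tau^2}}.$$

The subtracted fraction is nonincreasing, so $F'$ increases strictly to $+\infty$. Hence $F$ is strictly convex and has exactly one minimizer. This proves (8) and the attainment of $C_\varepsilon(\lambda)$. If $\beta=0$, the minimizer is $\max\{\tau_{\min},\gamma\}$. If $\beta>0$, then $F'\to-\infty$ as $\tau\downarrow\tau_{\min}$, so the minimizer is the unique zero of $F'$. □

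## C PROOF OF PROPOSITION 3

The exponential estimate below is of the kind used in self-concordant analysis (Bach, 2010). Nielsen et al. (2026) also give a comparison in which only one of the two distributions is bounded below.

Let $p=\operatorname{softmax}(x)$ be feasible with $x\in\mathcal X$, and put $u=\log p-\log q$. Then $Pu=x-t_\lambda$, so $\|u\|\ge\ell$. Also $\ell\le\|t_\lambda-x_0\|=L$. The two representations

$$\psi(s)=\int_0^s ve^{-v}\,dv=s^2\int_0^1ve^{-sv}\,dv$$

show that $\psi(s)$ increases and $\psi(s)/s^2$ decreases for $s>0$. Substitute $y=q(i)e^{vu_i}$ in (3) and use $u_i\ge-\|u\|$:

$$D_{\mathrm{KL}}(p\|p_0)-\mathcal I(\Delta)\ \ge\ \sum_iq(i)u_i^2\int_0^1ve^{vu_i}\,dv\ \ge\ q_{\min}\|u\|^2\int_0^1ve^{-v\|u\|}\,dv\ =\ q_{\min}\psi(\|u\|).$$

The two monotonicity properties give $\psi(\|u\|)\ge\psi(\ell)\ge\psi(L)\ell^2/L^2$, which proves (9). □
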